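# When Do Strategic Margins Generalize? The Case of Personal Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

In strategic classification, users modify their features at a cost to obtain the predictions they prefer. When all users share one norm cost, a linear classifier with strategic margin $\gamma$ can be learned from $O(\gamma^{-2})$ examples in any dimension $d$. We ask what a margin is worth when costs are personal. In our model, effort is priced by a common base norm, but each user turns effort into feature changes through her own matrix, which has bounded operator norm and is observed in training.

For $\ell_p$ base norms, at constant accuracy and in high enough dimension, we find three regimes. For $p\in\{2,\frac43,\frac65,\frac87,\dots\}$ the sample complexity is $\Theta(\gamma^{-2}\log d)$. For every other $p<2$ it is $\gamma^{-2p/(2-p)+o(1)}$, up to a factor $\log d$. For $p>2$ every learner needs $d^{1-\epsilon}$ examples, even when the margin is inverse polylogarithmic in $d$.

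We then treat all base norms invariant under permutations and sign changes. A single geometric parameter determines their sample complexity, up to an arbitrarily small loss in the exponent and factors polynomial in $(\log d)/\gamma$ in both sample size and margin. This characterizes exactly which such costs can be learned from $\mathrm{poly}(\log d,1/\gamma)$ examples.

## 1. Introduction

Margins are the standard reason why linear classifiers can be learned from far fewer examples than features. Levanon and Rosenfeld (2022) observed that the usual margin loses its meaning when users respond to the classifier, because users who move stop on the decision boundary. They proposed a *strategic margin*, which measures how far a user's original features are from a change in her final outcome. Their broader thesis was that this quantity restores classical generalization across many forms of user behavior.

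The thesis holds when everyone has the same norm cost (Rosenfeld and Rosenfeld, 2024). In that case the largest affordable change in score is a single number, common to all users. But people differ in what they can change, and once costs are personal, each user evaluates a different norm of the weight vector. How many examples does a margin guarantee then require?

We answer this for costs given by a symmetric base norm and a personal matrix of bounded operator norm, observed at train time. We begin with $\ell_p$ costs, where the answer depends on the arithmetic of $p$. At constant accuracy, in high dimension, and ignoring a factor $\log d$, the sample complexity grows as follows.

| $p$ | $1$ | $5/4$ | $4/3$ | $3/2$ | $1.9$ | $2$ | $>2$ |
|---|---|---|---|---|---|---|---|
| exponent of $1/\gamma$ | $2$ | $10/3$ | $2$ | $6$ | $38$ | $2$ | $\infty$ |

The classical exponent $2$ survives exactly when the dual exponent of $p$ is an even integer or infinite. The hard populations for the other values of $p$ are nearly homogeneous. All their users want a positive prediction and have one immovable feature, and on the remaining features their costs are within $1\%$ of a common $\ell_p$ cost.

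We then turn to arbitrary symmetric norms. The deciding parameter is the norm's *resolution*: how precisely one must know the entries of a vector of known length in order to know its dual norm. Strategic margins give $\mathrm{poly}(\log d,1/\gamma)$ sample complexity if and only if the resolution is $\mathrm{poly}(\log d,1/\gamma)$.

Our upper bounds reduce generalization to estimating a property of a discrete distribution, and they apply to maximizing the strategic margin. Our lower bounds make each user's best response decode one symbol of an error-correcting code stored in the weights, and they apply to all learners. All results concern sample size, not running time.

### 1.1 Related work

Our setup builds on Hardt et al. (2016), with the general preferences of Sundaram et al. (2021). The latter show that instance-wise norm costs can give halfspaces infinite strategic VC dimension, even in the plane. Filmus et al. (2026) obtain learnability from definability assumptions, with bounds that grow with the number of parameters. Shao et al. (2023) study personal manipulations that the learner does not observe.

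Levanon and Rosenfeld (2022, Theorem 1) state a dimension-free bound for their generalized strategic hinge. Rosenfeld and Rosenfeld (2024) correct an error in that work's bound for Euclidean costs, and extend it to costs $\|\Sigma^{1/2}(x'-x)\|$ with $\Sigma$ shared by all users. We let this matrix be personal, and show that a dimension-free bound is then impossible. For adversarial margins with input-dependent sensitivity matrices, Anthony and Salehzadeh Nobari (2026) give bounds in terms of the trace, which in our setting can be as large as $d$.

Our upper bounds combine the random-approximation method of Schapire et al. (1998) with ideas from learning quantum states (Aaronson, 2007; Cheng et al., 2015). Polylogarithmic dependence on $d$ can already be derived from Aaronson's theorem for $p=2$, and from Zhang (2002) for $p=1$. Locally decodable codes were linked to quantum encodings by Kerenidis and de Wolf (2004), and to the geometry of tensor norms by Briët et al. (2012). The special role of integer exponents is known in Rényi entropy estimation (Acharya et al., 2015) and subspace sketching (Li et al., 2020). Błasiok et al. (2017) classify symmetric norms by streaming complexity, through a different parameter.

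## 2. Strategic Classification with Personal Costs

Throughout, $d\ge3$ and $0<\gamma\le1/4$. Constants $c,C>0$ may change between occurrences. A *contraction* is a matrix of Euclidean operator norm at most $1$.

### 2.1 Users and costs

Let $N$ be a *symmetric* norm on $\mathbb R^d$, meaning that it is invariant under permutations and sign changes. We scale it so that $N\le\|\cdot\|_2$. Its dual $N_*$ is the base norm that prices effort.

A user is a tuple $\xi=(x,z,A,y)$, with features $\|x\|_2\le1$, a preferred prediction $z\in\{\pm1\}$, a contraction $A\in\mathbb R^{d\times d}$, and a label $y\in\{\pm1\}$. The rows of $A$ are her available actions. Her cost, and her response to a classifier $h$, are

$$c_A(x,x')=\min\{N_*(e):x'=x+A^\top e\},\qquad \Delta_h(\xi)\in\operatorname*{argmax}_{x'}\ \mathbb 1\{h(x')=z\}-c_A(x,x').$$

Unreachable points have infinite cost, and affordable moves have Euclidean length at most $1$. As in Levanon and Rosenfeld (2022), the side information $(z,A)$ is observed at train time, while the deployed classifier sees only $\Delta_h(\xi)$.

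By *$\ell_p$ costs* we mean

$$N=\kappa\|\cdot\|_q,\qquad \tfrac1p+\tfrac1q=1,\qquad \kappa=\min\{1,d^{1/2-1/q}\}.$$

Taking $A=\Sigma^{-1/2}$ with $\Sigma\succeq I$ gives the cost $\|\Sigma^{1/2}(x'-x)\|_p/\kappa$.

### 2.2 Learning with a strategic margin

Consider $h_w(x)=\operatorname{sign}(w^\top x)$. An intercept can be represented by an immovable constant feature. A user can afford to shift her score by $N(Aw)$, so, apart from ties, her final prediction is the sign of

$$f_w(\xi)=w^\top x+zN(Aw).$$

For unit $w$ and fixed side information, $|f_w|$ is the strategic distance of Levanon and Rosenfeld. We write $\mathrm{err}(w)=\mathbb P[yf_w\le0]$, counting ties as errors. We write $\widehat{\mathrm{err}}_\gamma(w)$ for the fraction of training users with $yf_w<\gamma$.

**Definition 1.** A distribution of users has *strategic margin* $\gamma$ if some unit $w$ satisfies $yf_w\ge\gamma$ almost surely. The *sample complexity* $m_N(\gamma)$ is the least number of i.i.d. examples from which some learner attains expected strategic error at most $1/4$ on every such distribution. The learner may output any classifier, including a nonlinear or randomized one.

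A net over the sphere shows that $1\le m_N(\gamma)\le Cd\log(1/\gamma)$. The question is when a margin does better than this.

## 3. The Case of $\ell_p$ Costs

**Theorem 1.** *Fix $p\in[1,\infty]$ and $\epsilon\in(0,1)$, and consider $\ell_p$ costs. The following hold with constants depending only on $p$ and $\epsilon$.*

*(a) If $q$ is an even integer and $d\ge\gamma^{-3}$, then*
$$c\gamma^{-2}\log d\le m_N(\gamma)\le C\gamma^{-2}\log d.$$

*(b) Suppose $p<2$ and $q$ is not an even integer. Let $\alpha=2p/(2-p)$. If $d\ge\gamma^{-\alpha}$, then*
$$c\gamma^{-\alpha+\epsilon}\le m_N(\gamma)\le C\gamma^{-\alpha}\log(1/\gamma)\log d.$$

*(c) If $p>2$, then for all sufficiently large $d$,*
$$m_N\big((\log d)^{-C}\big)\ge d^{1-\epsilon}.$$

The rest of this section presents the two mechanisms behind the theorem. All proofs are in Appendix A.

### 3.1 Generalization from estimation

For $\|v\|_2\le1$, let $P_v$ be the distribution on $\{0,1,\dots,d\}$ with $P_v(j)=v_j^2/2$ for $j\ge1$.

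**Definition 2.** The norm $N$ is *$(n,\gamma)$-estimable* if some function of $n$ independent draws from $P_v$ is within $\gamma$ of $N(v)$ with probability at least $0.9$, for every $\|v\|_2\le1$.

**Lemma 1.** *Suppose $N$ is $(n,\gamma)$-estimable with $n\ge\gamma^{-2}$, and let $\beta,\delta\in(0,0.1]$. For any distribution of users, with probability at least $1-\delta$ over $m$ examples, every unit $w$ satisfies*

$$\mathrm{err}(w)\le2\left(\widehat{\mathrm{err}}_{4\gamma}(w)+\beta+\frac{Cn\log(1/\beta)\log d+\log(1/\delta)}{m}\right).$$

*In particular, $m_N(4\gamma)\le Cn\log d$.*

The estimator appears only in the analysis. Its rejection probability is a quadratic form in a tensor power of the weights, so a single matrix inequality controls all classifiers at once. The lemma does not assume separability. It also gives a bound for the strategic hinge, since $\widehat{\mathrm{err}}_{4\gamma}(w)$ is at most twice the empirical mean of $\max\{0,1-yf_{w/(8\gamma)}\}$.

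For even $q$, the quantity $\|v\|_q^q$ is proportional to a collision probability, which makes estimation cheap.

**Lemma 2.** *If $q$ is an even integer, then $\|\cdot\|_q$ is $(\lceil C_q\gamma^{-2}\rceil,\gamma)$-estimable.*

### 3.2 Lower bounds from codes

Our lower bounds use populations whose members differ only in their costs and labels.

**Lemma 3.** *Let $(A_i)_{i\in I}$ be a finite nonempty family of contractions with last column zero, and let $\tau\in\mathbb R$ and $g>0$. Suppose that for every $\sigma\in\{\pm1\}^I$ there is $v_\sigma\in\mathbb R^{d-1}\times\{0\}$ with $\|v_\sigma\|_2\le1/2$ and*

$$\sigma_i\big(N(A_iv_\sigma)-\tau\big)\ge g\qquad\text{for all }i\in I.$$

*Then $m_N(g)\ge|I|/2$, even when all users have the same features and $z=+1$.*

To store $\sigma$ in the weights, we use the standard line decoder for Reed–Muller codes (see Yekhanin, 2012). We add random masks, which make the real-valued sums along lines follow an explicit law.

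Let $\ell\ge11$ be prime and let $Q=\ell-1$. Let $M=M_Q$ be the density of a sum of $Q$ independent uniform variables on $[-\frac12,\frac12]$. For $\theta\in\mathbb R$, define a random variable $Y(\theta)$ by

$$\mathbb P[Y(\theta)=n+\theta]=M(n+\theta),\qquad n\in\mathbb Z.$$

**Lemma 4.** *For every integer $1\le t\le\ell/2$ there is a set $I$ with $(\ell/2t)^t\le|I|\le\ell^t$, together with a partition of $Q\ell^t$ coordinates into blocks of size $Q$ for each $i\in I$, such that the following holds. For every $\zeta\in\mathbb Z^I$ there is a random vector with entries uniform on $[-\frac12,\frac12]$ whose sum over any block of the $i$-th partition has the law of $Y(\zeta_i/\ell)$.*

We will make the blocks of the $i$-th partition the actions of user $i$. Her response then reveals $\zeta_i$, provided that her norm distinguishes the laws $Y(\theta)$.

**Lemma 5.** *Let $1\le q<\infty$ not be an even integer. For all large primes $\ell$ there are integers $\zeta^+,\zeta^-$ with*

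$$\mathbb E|Y(\zeta^+/\ell)|^q-\mathbb E|Y(\zeta^-/\ell)|^q\ge c_q\,\ell^{-q-1/2}.$$

## 4. General Symmetric Costs

The principles above extend to every symmetric norm. To state the result, we need one parameter.

**Definition 3.** The *resolution* $k_N(\gamma)$ is the least real $k\ge\gamma^{-2}$ such that

$$\|u\|_2=\|v\|_2\le1\ \text{ and }\ \|u-v\|_\infty<k^{-1/2}\quad\Longrightarrow\quad|N(u)-N(v)|\le\gamma.$$

We always have $k_N(\gamma)\le d/\gamma^2$, and the Euclidean norm has the smallest possible resolution, $\gamma^{-2}$.

Intermediate values also occur. Let $s\le d$ be a multiple of $4$, and let $N(v)$ be $s^{-1/2}$ times the sum of the $s$ largest $|v_j|$. This describes users who can afford $s$ small actions. Then $s\le k_N(\gamma)\le s/\gamma^2$. The upper bound holds because $N\le\sqrt s\,\|\cdot\|_\infty$. For the lower bound, compare flat unit vectors on the first $s$ and the first $s/4$ coordinates.

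**Theorem 2.** *There is an absolute constant $C$ such that the following hold for every symmetric norm $N\le\|\cdot\|_2$ on $\mathbb R^d$.*

*(a) With $k=k_N(\gamma/8)$,*
$$m_N(\gamma)\le Ck\log k\,\log d.$$

*(b) For every $\epsilon\in(0,1)$, with $\gamma'=(\gamma/\log d)^{C/\epsilon}$,*
$$m_N(\gamma')\ge\gamma'\,k_N(\gamma)^{1-\epsilon}.$$

Taking $\epsilon=1/2$ gives the characterization.

**Corollary 1.** *For each $d$, let $N_d\le\|\cdot\|_2$ be a symmetric norm on $\mathbb R^d$. Then $m_{N_d}(\gamma)$ is bounded by a fixed polynomial in $\log d$ and $1/\gamma$ if and only if $k_{N_d}(\gamma)$ is.*

Part (a) follows from Lemma 1 and the next estimate.

**Lemma 6.** *With $k=k_N(\gamma)$, the norm $N$ is $(\lceil Ck\log k\rceil,2\gamma)$-estimable.*

Part (b) is harder, because a general norm is not a sum over coordinates. The proof has three steps.

1. High resolution implies that $N$ changes when small entries of some vector are merged into fewer, larger ones of the same total squared length.
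2. The difference between two block-sum laws from Lemma 4 imitates such a merge.
3. We carry out the merge in many small steps, one of which must change the norm. We then realize that step with the code, supplying the unchanged entries through one extra column of each user's matrix.

## 5. Conclusions

With personal costs, the value of a strategic margin depends on the geometry of effort. For Mahalanobis costs, heterogeneity multiplies the classical sample complexity only by $\log d$. For $\ell_\infty$ costs, a $1\%$ difference between users can force a nearly linear dependence on $d$. For symmetric norms in general, the resolution locates a cost between these extremes.

Several questions remain open. Our dimension lower bound for $p>2$ uses an inverse-polylogarithmic margin, and we do not determine the rate at constant margin. We do not treat base norms without symmetry, or matrices constrained only by the length of affordable moves. We also leave open when the upper bounds can be attained efficiently.

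## References

- Aaronson, S. The learnability of quantum states. *Proc. R. Soc. A*, 2007.
- Acharya, J., Orlitsky, A., Suresh, A. T., and Tyagi, H. The complexity of estimating Rényi entropy. *SODA*, 2015.
- Anthony, M. and Salehzadeh Nobari, K. Generalised eigenvalue geometry of semantic adversarial attacks. arXiv:2606.19212, 2026.
- Błasiok, J., Braverman, V., Chestnut, S., Krauthgamer, R., and Yang, L. Streaming symmetric norms via measure concentration. *STOC*, 2017.
- Briët, J., Naor, A., and Regev, O. Locally decodable codes and the failure of cotype for projective tensor products. *Electron. Res. Announc. Math. Sci.*, 2012.
- Cheng, H.-C., Hsieh, M.-H., and Yeh, P.-C. The learnability of unknown quantum measurements. arXiv:1501.00559, 2015.
- Filmus, Y., Moran, S., Nesterova, E., Rosenfeld, N., and Shlimovich, A. Strategic PAC learnability via geometric definability. arXiv:2605.13426, 2026.
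- Hardt, M., Megiddo, N., Papadimitriou, C., and Wootters, M. Strategic classification. *ITCS*, 2016.
- Kerenidis, I. and de Wolf, R. Exponential lower bound for 2-query locally decodable codes via a quantum argument. *JCSS*, 2004.
- Levanon, S. and Rosenfeld, N. Generalized strategic classification and the case of aligned incentives. *ICML*, 2022.
- Li, Y., Wang, R., and Woodruff, D. Tight bounds for the subspace sketch problem with applications. *SODA*, 2020.
- Rosenfeld, E. and Rosenfeld, N. One-shot strategic classification under unknown costs. *ICML*, 2024.
- Schapire, R., Freund, Y., Bartlett, P., and Lee, W. S. Boosting the margin. *Ann. Statist.*, 1998.
- Shao, H., Blum, A., and Montasser, O. Strategic classification under unknown personalized manipulation. *NeurIPS*, 2023.
- Sundaram, R., Vullikanti, A., Xu, H., and Yao, F. PAC-learning for strategic classification. *ICML*, 2021.
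- Tropp, J. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.
- Yekhanin, S. Locally decodable codes. *Found. Trends Theor. Comput. Sci.*, 2012.
- Zhang, T. Covering number bounds of certain regularized linear function classes. *JMLR*, 2002.

## A. Proofs

### A.1 Lemma 1

For unit $w$, put $\psi=(w,1)/\sqrt2$. Fix a user, and let $a_1,\dots,a_d$ be the rows of $A$. Define

$$E_j=(a_j,0)(a_j,0)^\top,\qquad E_0=I-\sum_{j\ge1}E_j,\qquad X=\begin{pmatrix}0&x\\x^\top&0\end{pmatrix}.$$

Each of the families $\{E_0,\dots,E_d\}$ and $\{(I\pm X)/2\}$ consists of positive semidefinite matrices summing to $I$. Evaluating the quadratic forms at $\psi$, the first family gives the distribution $P_{Aw}$. The second gives a random sign with mean $w^\top x$.

Estimate $N(Aw)$ by a median of independent runs of the estimator, and $w^\top x$ by an average of signs. Using $r\le Cn\log(1/\beta)$ draws in total, we obtain $\hat f$ with $|\hat f-f_w|<2\gamma$ with probability at least $1-\beta$.

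To each string of $r$ outcomes, associate the tensor product of the corresponding matrices. Let $W(\xi)$ be the sum of these products over strings with $y\hat f\le2\gamma$. Then $0\preceq W\preceq I$, and $W$ does not depend on $w$. With $\Psi=\psi^{\otimes r}$ we have $\Psi^\top W\Psi=\mathbb P[y\hat f\le2\gamma]$. Hence

$$(1-\beta)\,\mathbb 1\{yf_w\le0\}\le\Psi^\top W\Psi\le\mathbb 1\{yf_w<4\gamma\}+\beta.\tag{1}$$

We use a consequence of Lieb's theorem (Tropp, 2012, Corollary 3.3). For a fixed symmetric matrix $H$ and a random symmetric matrix $Z$,
$$\mathbb E\operatorname{tr}e^{H+Z}\le\operatorname{tr}e^{H+\log\mathbb Ee^Z}.$$

Let $c_0=1-1/e$. Since $e^{-W}\preceq I-c_0W$ and the logarithm is operator monotone, $\log\mathbb Ee^{-W}\preceq-c_0\mathbb EW$. Applying the inequality once per training example, and using monotonicity of the trace exponential, gives

$$\mathbb E\operatorname{tr}\exp\Big(mc_0\,\mathbb EW-\sum_{i=1}^mW(\xi_i)\Big)\le(d+1)^r.$$

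By Markov's inequality, with probability at least $1-\delta$,

$$c_0\,\mathbb EW\preceq\frac1m\sum_iW(\xi_i)+\frac{r\log(d+1)+\log(1/\delta)}m\,I.$$

Evaluate this at $\Psi$, and apply (1) and $c_0(1-\beta)\ge1/2$. For the last claim, output any unit $w$ with $\widehat{\mathrm{err}}_{4\gamma}(w)=0$ and take $\beta=\delta=1/50$. ∎

### A.2 Lemma 2

Write $q=2r$ and $\theta=\|v\|_q/\sqrt2$, so that $\sum_{j\ge1}P_v(j)^r=\theta^q$. Let $U$ be the fraction of $r$-subsets of the $n$ draws whose members all equal the same nonzero symbol. Then $\mathbb EU=\theta^q$. If $\theta=0$ then $U=0$, so assume $\theta>0$.

Disjoint subsets contribute independently. For $1\le i\le r$, an $O_q(n^{-i})$ fraction of pairs of subsets share exactly $i$ draws. Both members of such a pair are counted with probability $\sum_{j\ge1}P_v(j)^{q-i}\le\theta^{2(q-i)}$, where we used $q-i\ge r$. Therefore

$$\sqrt{\operatorname{Var}U}\le C_q\sum_{i=1}^rn^{-i/2}\theta^{q-i}.$$

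Put $a=\gamma/2$ and $S=\sum_{i=1}^ra^i\theta^{q-i}$. For $n\ge C_q\gamma^{-2}$, Chebyshev's inequality gives $|U-\theta^q|\le S/r$ with probability at least $0.9$.

We have $(\theta+a)^q-\theta^q\ge S$. If $\theta>a$, we also have $\theta^q-(\theta-a)^q\ge a\theta^{q-1}\ge S/r$. So on the event above, $|U^{1/q}-\theta|\le a$, and $\sqrt2\,U^{1/q}$ is the required estimator. ∎

### A.3 Lemma 3

The hypothesis forces $0<\tau<1/2$. Let user $i$ be $(-2\tau e_d,+1,A_i,\sigma_i)$, and draw $i$ uniformly. The vector $w=v_\sigma+e_d/2$ has norm at most $1$ and satisfies $f_w=N(A_iv_\sigma)-\tau$. After normalization it has margin at least $g$.

Now draw $\sigma$ uniformly. The label of an unseen user is independent of her final prediction. With $m<|I|/2$ examples, the expected error is therefore at least $\frac12(1-m/|I|)>\frac14$. ∎

### A.4 Lemma 4

Let $I=\{0,\dots,\lfloor(\ell-2)/t\rfloor\}^t\subseteq\mathbb F_\ell^t$. Interpolation gives a polynomial $P$ of total degree at most $\ell-2$ with $P(i)=\zeta_i \bmod \ell$ on $I$. A univariate polynomial of that degree sums to zero over $\mathbb F_\ell$. Thus

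$$-\sum_{j=1}^QP(i+jv)=P(i)\qquad\text{for all }v\in\mathbb F_\ell^t.$$

Draw $r_1,\dots,r_Q$ uniformly from $\mathbb R/\mathbb Z$ subject to $\sum_j r_j=0$. Index coordinates by $(j,x)\in[Q]\times\mathbb F_\ell^t$. Let entry $(j,x)$ be the representative of $r_j-P(x)/\ell$ modulo $1$ in $[-\frac12,\frac12)$. The $i$-th partition consists of the blocks $\{(j,i+jv):j\in[Q]\}$, for $v\in\mathbb F_\ell^t$.

The entries of such a block are uniform subject to their sum being $\theta=\zeta_i/\ell$ modulo $1$. In particular, the first $Q-1$ are independent. The full sum equals $n+\theta$ exactly when their sum is within $\frac12$ of $n+\theta$, and this has probability $M(n+\theta)$. ∎

We record three facts about $M$. For fixed $j\ge0$ and $a\ge1$, for $Q\ge j+2$, and for every $\theta$,

$$M(0)\ge\ell^{-1/2},\qquad|M'|\le1,\qquad\sum_n|M^{(j)}(n+\theta)|\,|n+\theta|^a\le C_{j,a}\,\ell^{a/2}.\tag{2}$$

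The first holds because $M$ peaks at $0$ and has variance $Q/12$, while any density bounded by $M(0)$ has variance at least $1/(12M(0)^2)$.

For the others, $M^{(j)}$ is the $j$-th central difference of $M_{Q-j}$, and $0\le M_{Q-j}\le1$. By the preceding proof, the weights $M_{Q-j}(n+\theta')$ describe a variable within $\frac12$ of a sum of $Q-j-1$ independent centered uniforms. Its $a$-th absolute moment is $O_a(\ell^{a/2})$.

### A.5 Lemma 5

For $|\theta|\le\frac12$, write

$$\mathbb E|Y(\theta)|^q=M(\theta)|\theta|^q+G(\theta),\qquad G(\theta)=\sum_{n\ne0}M(n+\theta)|n+\theta|^q.$$

Fix an integer $r\ge2q+1$. In the sum we have $|n+\theta|\ge\frac12$, so (2) and the product rule give $|G^{(r)}|\le C_q\ell^{q/2}$.

Because $q$ is not even, $\zeta\mapsto|\zeta|^q$ is not a polynomial on $\mathbb Z$. Its $r$-th finite difference therefore takes a value $b\ne0$ at some integer $\zeta_0$ depending only on $q$. The same finite difference of $\zeta\mapsto\mathbb E|Y(\zeta/\ell)|^q$ equals

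$$bM(0)\ell^{-q}+O_q(\ell^{-q-1})+O_q(\ell^{q/2-r}).$$

For large $\ell$, its absolute value is at least $c_q\ell^{-q-1/2}$. Hence two of the $r+1$ values involved differ by at least $2^{-r}$ times this amount. ∎

### A.6 Lemma 6

If $Z\sim\mathrm{Bin}(n,\pi)$, then

$$\mathbb P\big[|\sqrt Z-\sqrt{n\pi}|\ge s\big]\le2e^{-s^2}.$$

This follows from the Chernoff bound and $\mathrm{KL}(a\|\pi)\ge(\sqrt a-\sqrt\pi)^2$.

By symmetry assume $v\ge0$. Let $Z_j$ count the draws equal to $j\ge1$, and put $\hat v_j=\sqrt{2Z_j/n}$. Partition the symbols of probability below $1/n$ into at most $n+1$ groups, each of probability at most $2/n$.

Apply the inequality with $s^2=\log(80n)$ to each group, to each of the at most $n$ other symbols, and to $\sum_{j\ge1}Z_j$. For a grouped symbol, both $\sqrt{Z_j}$ and $\sqrt{nP_v(j)}$ then lie in $[0,s+\sqrt2]$. So with probability at least $0.9$,

$$\max\big\{\|\hat v-v\|_\infty,\ \big|\|\hat v\|_2-\|v\|_2\big|\big\}\le(s+2)\sqrt{2/n}<\tfrac14k^{-1/2},$$

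provided $n\ge Ck\log k$.

Output $N(v')$ for any $v'$ in the unit ball that satisfies the same bounds. Shrink the longer of $v,v'$ to the length of the shorter. This moves it by less than $\frac12k^{-1/2}$ in Euclidean norm, after which Definition 3 applies. Hence $|N(v)-N(v')|\le\gamma+\frac12k^{-1/2}\le2\gamma$. ∎

### A.7 Theorem 1

**Upper bounds.** In (a), combine Lemmas 1 and 2. In (b), vectors in the unit ball satisfy $\|u-v\|_q\le2\|u-v\|_\infty^{1-2/q}$. Since $1/\alpha=1/2-1/q$, we get $k_N(\gamma)\le(2/\gamma)^\alpha$. Now apply Lemmas 1 and 6.

**Lower bounds in (a) and for $p=1$.** Let $s=\lfloor1/(16\gamma^2)\rfloor$ and $b=\lfloor\log_2((d-1)/s)\rfloor$. Take $s$ disjoint groups of coordinates, each indexed by $\{\pm1\}^b$. For $\sigma\in(\{\pm1\}^b)^s$, let $v_\sigma$ equal $1/(2\sqrt s)$ at position $\sigma_j$ of group $j$, and zero elsewhere.

Let $A_{j,i}$ project onto the positions of group $j$ whose $i$-th sign is positive. Then $\|A_{j,i}v_\sigma\|_q$ is $1/(2\sqrt s)$ or $0$, according to $\sigma_{j,i}$. Lemma 3 gives $m_N(\gamma)\ge sb/2$. Finally, $b\ge1$ when $d\ge\gamma^{-2}$, and $b\ge c\log d$ when $d\ge\gamma^{-3}$.

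**The remaining lower bounds.** Let $q<\infty$ not be even. We claim there is $C=C(q)$ such that, for large primes $\ell$, for $1\le t\le\ell/2$, and for $d\ge\ell^{t+C}$,

$$m_N\big(\kappa\,\ell^{\,t(1/q-1/2)-C}\big)\ge\tfrac12(\ell/2t)^t.\tag{3}$$

Given $\sigma$, apply Lemma 4 with $\zeta_i=\zeta^{\sigma_i}$ from Lemma 5. Concatenate $K$ independent copies into a vector $V$, and pad it with zeros. Let $S_i$ be the $0/1$ matrix that writes the $K\ell^t$ block sums of the $i$-th partitions into $K\ell^t$ of the padding coordinates. On the first $d-1$ coordinates set

$$A_i=\tfrac12(I+E_i),\qquad E_i=\frac{S_i+S_i^\top}{200Q},$$

and let the last row and column of $A_i$ be zero.

The row and column sums of $E_i$ are at most $1/200$, so its norm on every $\ell_p$ is at most $1/200$. Thus $A_i$ is a contraction. On the movable features, its cost is within $1\%$ of $2\|x'-x\|_p/\kappa$.

The quantity $T_i=\|(I+E_i)V\|_q^q/(K\ell^t)$ is an average of $K$ independent variables in $[0,\ell]$. With $U$ uniform on $[-\frac12,\frac12]$, its mean is

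$$Q\,\mathbb E|U|^q+(200Q)^{-q}\,\mathbb E|Y(\zeta^{\sigma_i}/\ell)|^q.$$

By Lemma 5, the two possible means differ by at least $\ell^{-C'}$, for an integer $C'=C'(q)$. Take $K=\ell^{2C'+5}$. By Hoeffding's inequality and a union bound over $I$, some outcome has every $T_i$ within $\ell^{-C'}/4$ of its mean.

Fix that outcome, and put $v_\sigma=V/\sqrt{KQ\ell^t}$. Then $\|v_\sigma\|_2\le\frac12$ and

$$N(A_iv_\sigma)=\frac{\kappa}{2\sqrt Q}\,(K\ell^t)^{1/q-1/2}\,T_i^{1/q}.$$

The map $T\mapsto T^{1/q}$ has derivative at least $1/(q\ell)$ on $(0,\ell]$. Lemma 3 now gives (3).

For (b), fix a large $t$ and take the largest prime $\ell$ with $\ell^{t/\alpha+C}\le1/\gamma$. Then $\ell^{t+C}\le\gamma^{-\alpha}\le d$. For small $\gamma$, Bertrand's postulate and (3) give

$$m_N(\gamma)\ge c_t\,\gamma^{-\alpha t/(t+\alpha C)}.$$

This suffices once $t$ is large in terms of $p$ and $\epsilon$. The remaining $\gamma$ are covered by $m_N\ge1$.

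For (c), take a prime $\ell$ between $(2\log d)^{2/\epsilon}$ and twice that value. Let $t$ be largest with $\ell^{t+C}\le d$. Then $2t\le\ell^{\epsilon/2}$ and $\ell^t\ge d\ell^{-C-1}$. The margin in (3) is at least $\ell^{-2C-1}$. The right side is at least $\frac12(d\ell^{-C-1})^{1-\epsilon/2}$, which exceeds $d^{1-\epsilon}$ for large $d$. ∎

### A.8 Theorem 2

Part (a) is Lemma 6 at scale $\gamma/8$, followed by Lemma 1. We prove (b).

**Histograms.** A vector $u$ has histogram $\operatorname{hist}(u)=\sum_j\delta_{|u_j|}$. Atoms at zero are ignored in identities between measures. For a finite positive measure $\mu$ of bounded support, define its *energy* as $\mathcal E(\mu)=\int s^2\,d\mu$. Let $\mu^*$ be the nonincreasing nonnegative function on $(0,\infty)$ whose positive values have distribution $\mu$. Set

$$F(\mu)=N\Big(\big(\|\mu^*\|_{L^2(j-1,j)}\big)_{j\le d}\Big),\qquad\operatorname{dist}(\mu,\nu)=\|\mu^*-\nu^*\|_{L^2}.$$

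Then $F(\operatorname{hist}u)=N(u)$ and $|F(\mu)-F(\nu)|\le\operatorname{dist}(\mu,\nu)$.

Decreasing rearrangement does not increase $L^2$ distances. So $\operatorname{dist}(\mu,\nu)$ is at most the $L^2$ distance between any two nonnegative functions with these distributions. In particular, for positive $B$,

$$\operatorname{dist}(\mu+B,\nu+B)\le\operatorname{dist}(\mu,\nu),\qquad\operatorname{dist}(\mu+B,\mu)\le\sqrt{\mathcal E(B)}.\tag{4}$$

**Imitating a merge.** Let $J\ge2$ be an integer. Let $\rho=1+\rho_0/J$, where $\rho_0$ has a fixed smooth density supported in $[0,1]$. Put $\Pi_a=a^{-2}\operatorname{law}(\rho a)$, which represents about one unit of energy in entries of size about $a$.

Let $\zeta^-$ be uniform on $\{\pm J\}$. Let $\zeta^+$ take each of the values $\pm(J+1)$ with probability $J^2/(2(J+1)^2)$, and be zero otherwise. These two variables have the same first three moments. For $b>0$, let $\nu_b^\pm$ be the law of $\rho b\ell\,|Y(\zeta^\pm/\ell)|$, with $\rho$ independent of the rest. This law is supported in $\{0\}\cup[b,b\ell^2]$.

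**Lemma 7.** *If $\ell\ge\max\{11,2J+2\}$, then*

$$\frac{\nu_b^+-\nu_b^-}{M(0)J^2b^2}=\Pi_{(J+1)b}-\Pi_{Jb}+e_b,$$

*where the signed measure $e_b$ satisfies $\mathcal E(|e_b|)\le CJ^6\ell^{-1/2}$.*

*Proof.* By scaling, take $b=1$. It suffices to bound $\int\varphi\,de_1$ for measurable $\varphi$ with $|\varphi(s)|\le s^2$. Put $\Phi(y)=\mathbb E\varphi(\rho\ell|y|)$. Writing $\chi$ for the density of $\rho$, for $y\ne0$ we have

$$\Phi(y)=\int\varphi(s)\,\chi\Big(\frac s{\ell|y|}\Big)\frac{ds}{\ell|y|}.$$

Differentiating under the integral and using $\|\chi^{(j)}\|_1\le CJ^j$ gives $|\Phi^{(j)}(y)|\le CJ^j\ell^2|y|^{2-j}$ for $j\le4$.

For $|\theta|\le\frac12$,

$$\mathbb E\varphi(\rho\ell|Y(\theta)|)=M(\theta)\Phi(\theta)+G(\theta),\qquad G(\theta)=\sum_{n\ne0}M(n+\theta)\Phi(n+\theta).$$

By (2) with $a=2$, we have $|G^{(4)}|\le CJ^4\ell^3$. The first three moments of $\zeta^\pm$ agree, so Taylor's theorem gives

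$$|\mathbb EG(\zeta^+/\ell)-\mathbb EG(\zeta^-/\ell)|\le CJ^8/\ell.$$

Since $|M'|\le1$, we also have

$$\mathbb E\big[M(\zeta^\pm/\ell)\Phi(\zeta^\pm/\ell)\big]=M(0)\,\mathbb E\varphi(\rho|\zeta^\pm|)+O(J^3/\ell).$$

Finally, $\mathbb E\varphi(\rho|\zeta^+|)-\mathbb E\varphi(\rho|\zeta^-|)=J^2\int\varphi\,d(\Pi_{J+1}-\Pi_J)$. Divide by $M(0)J^2$ and use (2). ∎

**Parameters.** Let $k=k_N(\gamma)$, $L=(\log d)/\gamma$, $J=\lceil C_0\gamma^{-2}\rceil$ and $\eta=1/J$. Take a prime $\ell\in[L^{C_1/\epsilon},2L^{C_1/\epsilon}]$. We choose the absolute constant $C_0$ large, and then $C_1$ large. In particular, we arrange that

$$2J\log(J\sqrt d)\le\ell^{1/100},\qquad6L\le\ell^\epsilon.$$

Take the constant in the theorem large enough that $\gamma'\le\ell^{-100}$. If $k\le\ell^{100}$, the claim follows from $m_N\ge1$. So assume $k>\ell^{100}$. Then $d\ge k\gamma^2\ge\ell^{99}$.

**Step 1: merging small entries changes the norm.** By minimality of $k$, there are $u,v$ with

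$$\|u\|_2=\|v\|_2\le1,\qquad\|u-v\|_\infty<\sqrt{2/k},\qquad|N(u)-N(v)|>\gamma.$$

Put $a_0=J\sqrt{2/k}$, which lies in $[\eta/\sqrt d,1]$. Let $a_r=a_0(J/(J+1))^r$, and let $R$ be largest with $a_R\ge\eta/\sqrt d$. Then $R\le\ell^{1/100}$. We modify the two vectors in three ways.

1. Zero the $\lceil\eta d\rceil$ coordinates with smallest $u_j^2+v_j^2$. This removes squared norm at most $4\eta$.
2. Let $H=\{j:\max(|u_j|,|v_j|)>a_0\}$, and replace $v_H$ by $u_H$. Since $|H|\le2/a_0^2$, this moves $v$ by at most $\sqrt2\,\eta$.
3. Outside $H$, round absolute values down to the set $\{0,a_R,\dots,a_0\}$. This moves each vector by $O(\eta)$.

For either resulting vector, let $x_r$ be the total squared size of its entries at level $a_r$ outside $H$. The sums $\sum_rx_r$ are at most $1$, and they differ between the two vectors by $O(\eta)$. For each vector define

$$\lambda=\operatorname{hist}(u_H)+\sum_rx_r\Pi_{a_r},\qquad\bar\lambda=\operatorname{hist}(u_H)+\Big(\sum_rx_r\Big)\Pi_{a_0}.$$

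The two values of $F(\lambda)$ are within $O(\sqrt\eta)$ of the original $N(u)$ and $N(v)$. By (4), the two values of $F(\bar\lambda)$ are within $O(\sqrt\eta)$ of each other. So for large $C_0$, one of the two vectors satisfies

$$|F(\lambda)-F(\bar\lambda)|\ge\gamma/3.\tag{5}$$

Fix that vector. Both $\lambda$ and $\bar\lambda$ have mass at most $(1-\eta)d$ on $(0,\infty)$, and energy at most $2$.

**Step 2: one small switch changes the norm.** For $r<R$, define

$$X_r=\sum_{r'>r}x_{r'},\qquad b_r=\frac{a_r}{J+1}=\frac{a_{r+1}}J,\qquad D_r=\frac{X_r}{M(0)J^2b_r^2}.$$

Then $b_r\ge\eta^2/\sqrt d$, $D_r\le\ell d$, and $D_rb_r^2\le\sqrt\ell$.

Let $\mu^\pm=\sum_{r<R}D_r\nu^\pm_{b_r}$. Since $\bar\lambda-\lambda=\sum_{r<R}X_r(\Pi_{a_r}-\Pi_{a_{r+1}})$, Lemma 7 gives

$$\mu^+-\mu^-=\bar\lambda-\lambda+e,\qquad\mathcal E(|e|)\le CRJ^6\ell^{-1/2}\le\ell^{-1/3}.$$

The measure $e$ is supported in $[\eta^2/\sqrt d,\,a_0\ell^2]$. Its total variation is therefore at most $\ell^{-1/3}J^4d\le\eta d/4$.

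Write $e=e^+-e^-$ for its Jordan decomposition, and let $T=\ell^6$. For $0\le j\le T$, define the positive measures

$$B_j=(1-j/T)(\lambda+e^-)+(j/T)(\bar\lambda+e^+).$$

They satisfy $B_j+\mu^+/T=B_{j+1}+\mu^-/T$. Consequently

$$\sum_{j<T}\big[F(B_j+\mu^+/T)-F(B_j+\mu^-/T)\big]=F(\bar\lambda+e^++\mu^-/T)-F(\lambda+e^-+\mu^-/T).$$

Each measure $D_r\nu^\pm_{b_r}/T$ has mass at most $d\ell^{-5}$ and energy at most $\ell^{-3/2}$. By (4) and (5), the right side therefore has absolute value at least $\gamma/4$. So some summand has absolute value at least $\gamma/(4T)$.

In that summand, change $\nu^-_{b_r}$ to $\nu^+_{b_r}$ for one $r$ at a time. For some $r$, writing $b=b_r$ and $D=D_r/T$, we obtain a positive measure $B$ with

$$|F(B+D\nu_b^+)-F(B+D\nu_b^-)|\ge\frac{\gamma}{4TR}\ge g:=\ell^{-7}.\tag{6}$$

Here $B=\operatorname{hist}(u_H)+B'$, with $B'$ positive and supported in $(0,a_0\ell^2]$. Moreover,

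$$\operatorname{mass}(B)\le(1-\eta/2)d,\qquad\mathcal E(B)\le4,\qquad D\le d\ell^{-5},\qquad Db^2\ell^4\le1.\tag{7}$$

By (4) and (6), $g\le2\sqrt D\,b\ell^2$. Since $b\le\sqrt{2/k}$, it follows that $D\ge k\ell^{-19}$.

**Step 3: the code performs the switch.** Let $t$ be largest with $\ell^{t+90}\le k$. Then $2t\le2\log k\le6L\le\ell^\epsilon$, and $K=\lfloor D/\ell^t\rfloor\ge\ell^{70}$. The set $I$ of Lemma 4 satisfies

$$|I|\ge\ell^{t(1-\epsilon)}\ge k^{1-\epsilon}\ell^{-91}.\tag{8}$$

Fix $\sigma\in\{\pm1\}^I$. Independently draw $\rho$ and, for each $i$, a copy $\zeta_i$ of $\zeta^{\sigma_i}$. Draw the vector of Lemma 4 for this $\zeta$, and multiply it by $\rho b\ell$. Let $V$ concatenate $K$ independent repetitions of this experiment. Let $S_iV\in\mathbb R^{K\ell^t}$ list its block sums for the $i$-th partitions.

The normalized histogram of $S_iV$ is an average of $K$ independent probability measures, each with mean $\nu_b^{\sigma_i}$. Divide $[0,b\ell^2]$ into $\ell^9$ equal intervals. By Hoeffding's inequality and a union bound, some outcome gives every interval its expected proportion to within $\ell^{-30}$, simultaneously for all $i$. Fix this outcome.

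Round both $\operatorname{hist}(S_iV)$ and $D\nu_b^{\sigma_i}$ to the left endpoints of the intervals. By (7), each moves by at most $\ell^{-9}$ in $\operatorname{dist}$. The rounded measures differ in total variation by at most $D\ell^{-21}+\ell^t\le2D\ell^{-21}$. Using (4) and (7) again,

$$\operatorname{dist}\big(\operatorname{hist}(S_iV),D\nu_b^{\sigma_i}\big)\le2\ell^{-9}+2\sqrt{2\ell^{-21}}\le g/10.$$

Next, let $\omega$ list the nonzero entries of $u_H$ and the nonzero values among $B'^*(1),B'^*(2),\dots$. It has at most $(1-\eta/2)d$ entries, and $\|\omega\|_2\le2$. Since $B'^*$ is nonincreasing and bounded by $a_0\ell^2$,

$$\operatorname{dist}(\operatorname{hist}\omega,B)\le a_0\ell^2\le g/10.$$

The concatenation $(S_iV,\omega)$ has at most $d$ entries, by (7). Combining the last two displays,

$$\big|N(S_iV,\omega)-F(B+D\nu_b^{\sigma_i})\big|\le g/5.\tag{9}$$

Finally, define

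$$A_i=\begin{pmatrix}S_i/\sqrt Q&0\\0&\omega/2\end{pmatrix},\qquad v_\sigma=\tfrac16\big(\sqrt Q\,V,\ 2\big).$$

The input dimension is at most $\ell D+1\le d-1$, so we can pad both with zeros to dimension $d$. The matrix $A_i$ does not depend on $\sigma$. It is a contraction, because the rows of $S_i$ have disjoint supports of size $Q$. By (7), $Q\|V\|_2^2\le Q^2Db^2\ell^2\le1$, so $\|v_\sigma\|_2\le\frac12$.

We have $A_iv_\sigma=(S_iV,\omega)/6$. By (6) and (9), the hypothesis of Lemma 3 holds with margin $g/20$, after reversing all signs if necessary. Since $\gamma'\le g/20$, that lemma and (8) give

$$m_N(\gamma')\ge\tfrac12\,k^{1-\epsilon}\ell^{-91}\ge\gamma'\,k^{1-\epsilon}.\qquad∎$$
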